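# Self-Adaptive Algorithms for Inconsistent Split Equality Problems: The Exact Safeguard Threshold and Convergence of Midpoints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the self-adaptive algorithms of Ha and Tuyen on systems of split equality problems that have least-squares solutions but no exact solution. The outcome depends on the safeguard $\zeta$ in the denominator of the step size and on the relaxation parameter $\rho$. For general closed convex sets, we find the exact worst-case threshold on $\zeta$ above which the basic algorithm converges weakly to a least-squares solution. Its formula changes at $\rho=(9+5\sqrt5)/11$. For affine sets and constant parameters with $1\le\rho<2$, we show that no threshold is needed. For every $\zeta>0$ and every starting point, the midpoints of consecutive iterates converge strongly to the nearest least-squares solution, even when the iterates diverge. We compute the limits of the step size and of the oscillation amplitude, and show that this range of $\rho$ is sharp.

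**Keywords** Hilbert space · Split equality problem · Inconsistent problem · Polyak step size

**Mathematics Subject Classification (2010)** 47J25 · 65K10 · 90C25

## 1 Introduction

Let $H_1,H_2,H$ be real Hilbert spaces. For $i=1,\dots,N$, take nonempty closed convex sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$, bounded linear operators $A_i:H_1\to H$ and $B_i:H_2\to H$, and vectors $b_i\in H$. The *system of split equality problems* (SSEP) of Tuyen [17], which extends a problem of Moudafi [12], reads:
$$\text{Find }(v,w)\text{ with } v\in C_i,\ w\in Q_i,\ A_iv-B_iw=b_i\quad(i=1,\dots,N).$$
On $\mathbb H:=H_1\times H_2$, put
$$T(v,w):=(v,w,A_iv-B_iw)_{i=1}^N,\qquad K:=\prod_{i=1}^N\big(C_i\times Q_i\times\{b_i\}\big),$$
$$D(x):=\operatorname{dist}^2(Tx,K),\qquad U:=D/2,\qquad g(x):=\nabla U(x)=T^*(Tx-P_KTx).$$

Ha and Tuyen [8] proposed the iteration
$$x_{n+1}=x_n-\gamma_ng(x_n),\qquad \gamma_n=\rho_n\frac{D(x_n)}{\|g(x_n)\|^2+\zeta_n},\tag{1.1}$$
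together with a viscosity variant. This step size is of the type used by Polyak [15] and López et al. [11], and it requires no operator norm. When the SSEP has a solution, they proved weak convergence of (1.1) and strong convergence of the variant. In those proofs the *safeguard* $\zeta_n$ only prevents division by zero.

However, the system in [8, Example 6.2] has no solution (see Example 5.1), and the experiment there is run with the large safeguards $10$, $20$ and $30$. This suggests a question:

*What does (1.1) compute when the SSEP has no solution, and how does the answer depend on the safeguard?*

We replace solvability by the following standing assumption.

**(D)** The set $S:=\operatorname{argmin}U$ of least-squares solutions is nonempty, and $d:=\min\sqrt D>0$.

With $L:=\|T\|^2$, our answer has two parts.

1. For general convex sets and constant parameters $\rho<\rho_c:=(9+5\sqrt5)/11\approx1.8346$, weak convergence to a point of $S$ is guaranteed exactly when $\zeta\ge\rho Ld^2/2$. For $\rho\ge\rho_c$ the exact condition is stricter, and we find it too (Theorems 3.1 and 3.2).
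2. For affine sets, constant $\rho\in[1,2)$ and *any* constant $\zeta>0$, the midpoints $(x_n+x_{n+1})/2$ converge strongly to $P_Sx_0$ (Theorem 3.3). This fails for $\rho<1$ (Theorem 3.4). For small $\zeta$ and generic $x_0$, the step size tends to $2/\|\nabla^2U\|$, provided that $U$ is not constant (Corollary 4.1). Thus the algorithm computes the operator norm that it was designed to avoid.

Projection methods with steps bounded in terms of $L$ are known to find least-squares solutions; see [5, 7] and the survey [6]. For Polyak-type steps with a positive optimal value, the known guarantees reach only a neighbourhood of the optimum. This is so in [15], and in the work of Berrada et al. [4], who use the same safeguarded denominator. Orabona and D'Orazio [14] showed that instability and cycles do occur for the Polyak step.

Period-two behaviour of gradient methods on quadratics goes back to Akaike [1]. Haycroft et al. [9] analysed the renormalized gradients of relaxed steepest descent for positive definite matrices. When $\zeta=0$, the residuals of (1.1) obey that recursion with a singular matrix, so the finite-dimensional case $\zeta=0$ of Theorem 3.3 is close to their work. The safeguard destroys the homogeneity on which their method rests. Two-cycles of other methods are studied in [2, 3, 10]. The idea of reversing the sign of every second iterate and then seeking a potential appears in Bartlett et al. [3]. Our potential, $D/(\|g\|^2+\zeta)^{\rho/2}$, seems to be new. It treats every starting point in any Hilbert space, without a spectral gap.

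Section 2 collects the lemmas, and Section 3 proves the main theorems. Corollaries follow in Section 4 and examples in Section 5.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Define
$$\chi(t):=\begin{cases}2t^2/(1+t^2),&0\le t\le1,\\ 2-1/t,&t\ge1.\end{cases}$$
An elementary calculation gives
$$\chi(t)=\min_{s\ge1}\Big(2-\frac{2s}{s^2+t^2}\Big),\quad\text{attained at } s=\max\{1,t\}.\tag{2.1}$$

The first lemma sharpens the estimate $\langle g(x),x-p\rangle\ge D(x)-d\sqrt{D(x)}$ that underlies [14, Lemma 2].

**Lemma 2.1** *Let $x\in\mathbb H$, $p\in S$ and $t:=\|g(x)\|/(d\sqrt L)$. Then*
$$\|g(x)\|^2\le L(D(x)-d^2),\qquad 2\langle g(x),x-p\rangle\ge\chi(t)D(x).$$

*Proof* Put $r=Tx-P_KTx$, $r_*=Tp-P_KTp$ and $z=P_KTx-P_KTp$. Then $T(x-p)=r-r_*+z$, $T^*r_*=0$ and $\|r_*\|=d$. The variational inequality for $P_K$ gives $\langle r,z\rangle\ge0\ge\langle r_*,z\rangle$. Hence
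$$\langle g(x),x-p\rangle\ge D(x)-\langle r,r_*\rangle,\qquad 0=\langle r_*,T(x-p)\rangle\le\langle r,r_*\rangle-d^2.$$
Since $g(x)=T^*\big(r-\langle r,r_*\rangle r_*/d^2\big)$, we also have
$$\|g(x)\|^2\le L\big(D(x)-\langle r,r_*\rangle^2/d^2\big).$$
The first assertion follows. Moreover, $s:=(D(x)/d^2-t^2)^{1/2}$ satisfies $d^2\le\langle r,r_*\rangle\le d^2s$. Thus $s\ge1$ and
$$2\langle g(x),x-p\rangle\ge D(x)\Big(2-\frac{2s}{s^2+t^2}\Big).$$
Now apply (2.1). □

For $0<\rho<2$, define
$$\sigma_*(\rho):=\begin{cases}\rho/2,&\rho\le\rho_c,\\[2pt] \displaystyle\max_{t\ge1}\Big(\frac{\rho t^3}{2t-1}-t^2\Big),&\rho>\rho_c.\end{cases}$$
We call $(\rho,\sigma)$ *admissible* if $\sigma>\sigma_*(\rho)$, or if $\sigma=\sigma_*(\rho)$ and $\rho<\rho_c$.

**Lemma 2.2** *Let $0<\rho<2$, $\sigma>0$ and $\varphi(t):=\chi(t)-\rho t^2/(t^2+\sigma)$.*

(i) *If $(\rho,\sigma)$ is admissible, then $\varphi(t)>0$ for all $t>0$.*

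(ii) *If $\sigma<\sigma_*(\rho)$, then $\varphi(t)<0$ for some $t>0$.*

(iii) *If $\sigma=\sigma_*(\rho)$ and $\rho\ge\rho_c$, then $\varphi(t)=0$ for some $t>1$.*

*Proof* For $t>0$, $\varphi(t)$ has the sign of $\sigma-m(t)$, where $m(t)=\rho t^2/\chi(t)-t^2$. On $(0,1]$ we have $m(t)=\rho/2-(1-\rho/2)t^2$. The supremum there is $\rho/2$, and it is not attained.

On $[1,\infty)$ we have $m(t)=\rho t^3/(2t-1)-t^2$, which tends to $-\infty$ and so attains its maximum. For $t=1+\tau>1$,
$$m(t)-\frac\rho2=\frac{2t^3-2t+1}{2(2t-1)}\Big(\rho-2+\frac2{f(\tau)}\Big),\qquad f(\tau)=2\tau+6+\frac4\tau+\frac1{\tau^2}.$$
Since $f'(\tau)=2(\tau+1)(\tau^2-\tau-1)/\tau^3$, the minimum of $f$ is attained at $\tau=(1+\sqrt5)/2$. It equals $(13+5\sqrt5)/2$, and so $2-2/\min f=\rho_c$.

Therefore $\max_{t\ge1}m(t)-\rho/2$ has the sign of $\rho-\rho_c$. It follows that $\sup_{t>0} m(t)=\sigma_*(\rho)$. This supremum is attained if and only if $\rho\ge\rho_c$, and then only at points $t>1$. □

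The next lemma uses the following condition on the parameters.

**(P)** $1\le\rho<2$, $\zeta\ge0$ and $(\rho,\zeta)\ne(1,0)$.

**Lemma 2.3** *Under* (P), *the function $\Psi(z):=(\|z\|^2+\zeta)^{\rho/2}$ is continuously differentiable, and it is strongly convex on every ball.*

*Proof* Where $G:=\|z\|^2+\zeta>0$, we have
$$\Psi''(z)[y,y]=\rho G^{\rho/2-1}\Big(\|y\|^2-(2-\rho)\frac{\langle z,y\rangle^2}G\Big)\ge\rho G^{\rho/2-1}\Big(\rho-1+(2-\rho)\frac\zeta G\Big)\|y\|^2.$$
The last coefficient is positive and decreasing in $G$, so it is bounded away from zero on each ball. If $\zeta=0$, then $\rho>1$ and $\Psi$ is still $C^1$ at the origin. Integrating along segments gives the result. □

**Lemma 2.4** [13] *A sequence $\{x_n\}$ converges weakly to a point of $S$ if $\lim\|x_n-p\|$ exists for each $p\in S$ and all its weak cluster points lie in $S$.*

**Lemma 2.5** [16, Lemma 2.6] *Let $a_n\ge0$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_nc_n$, where $\tau_n\in(0,1)$ and $\sum\tau_n=\infty$. Suppose that $\limsup_k c_{n_k}\le0$ whenever $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

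## 3 Main Results

Assumption (D) is in force throughout. We abbreviate $D_n=D(x_n)$ and $g_n=g(x_n)$. The two algorithms of [8] are as follows.

**Algorithm 1**
**Step 1.** Pick $x_0\in\mathbb H$.
**Step 2.** For $n\ge0$, compute $\gamma_n$ by (1.1) and put $x_{n+1}=x_n-\gamma_ng_n$.

**Algorithm 2**
**Step 1.** Pick $x_0\in\mathbb H$, a contraction $h:\mathbb H\to\mathbb H$ with constant $\delta\in[0,1)$, and $\alpha_n\in(0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
**Step 2.** For $n\ge0$, compute $\gamma_n$ by (1.1) and put $x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)(x_n-\gamma_ng_n)$.

**Theorem 3.1** *Let $0<a\le\rho_n\le\rho<2$ and $0<\zeta\le\zeta_n\le\bar\zeta$. Suppose that $(\rho,\sigma)$ is admissible, where $\sigma:=\zeta/(Ld^2)$. Then Algorithm 1 converges weakly to a point of $S$, and Algorithm 2 converges strongly to the unique point $p_*=P_Sh(p_*)$.*

*Proof* Put $y_n=x_n-\gamma_ng_n$ and $t_n=\|g_n\|/(d\sqrt L)$, and let $\varphi$ be as in Lemma 2.2.

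**Claim 1** There is $c>0$ such that, for all $p\in S$ and all $n$,
$$\|y_n-p\|^2\le\|x_n-p\|^2-c\,\varphi(t_n).\tag{3.1}$$

We have $\gamma_n\|g_n\|^2\le\rho D_nt_n^2/(t_n^2+\sigma)$. By Lemma 2.1,
$$\|y_n-p\|^2=\|x_n-p\|^2-\gamma_n\big(2\langle g_n,x_n-p\rangle-\gamma_n\|g_n\|^2\big)\le\|x_n-p\|^2-\gamma_nD_n\varphi(t_n).$$
The same lemma gives $\|g_n\|^2+\zeta_n\le\max\{L,\bar\zeta/d^2\}D_n$. Hence $\gamma_nD_n\ge c:=ad^2/\max\{L,\bar\zeta/d^2\}$. Since $\varphi\ge0$, (3.1) follows.

**Claim 2** If $\{x_{n_k}\}$ is bounded and $\varphi(t_{n_k})\to0$, then $g_{n_k}\to0$ and all weak cluster points of $\{x_{n_k}\}$ lie in $S$.

The function $\varphi$ is continuous, is positive on $(0,\infty)$, and tends to $2-\rho>0$ at infinity. Hence $t_{n_k}\to0$. For $p\in S$, convexity gives $U(x_{n_k})-U(p)\le\langle g_{n_k},x_{n_k}-p\rangle\to0$. The claim follows because $U$ is weakly lower semicontinuous.

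**Claim 3** Both algorithms converge as stated.

For Algorithm 1, (3.1) shows that $\|x_n-p\|$ is nonincreasing and that $\varphi(t_n)\to0$. Claim 2 and Lemma 2.4 then apply.

For Algorithm 2, (3.1) gives
$$\|x_{n+1}-p_*\|\le(1-(1-\delta)\alpha_n)\|x_n-p_*\|+\alpha_n\|h(p_*)-p_*\|.$$
So $\{x_n\}$ is bounded, and hence so is $\gamma_n\le\rho D_n/\zeta$. Put $a_n=\|x_n-p_*\|^2$. Convexity of $\|\cdot\|^2$ and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ yield, with some constant $C$,
$$a_{n+1}\le a_n-c\,\varphi(t_n)+C\alpha_n,$$
$$a_{n+1}\le(1-(1-\delta)\alpha_n)a_n+2\alpha_n\langle h(p_*)-p_*,x_{n+1}-p_*\rangle.$$
Suppose that $\liminf(a_{n_k+1}-a_{n_k})\ge0$. The first inequality gives $\varphi(t_{n_k})\to0$. By Claim 2, $x_{n_k+1}-x_{n_k}\to0$, and the weak cluster points of $\{x_{n_k+1}\}$ lie in $S$. Since $p_*=P_Sh(p_*)$, we obtain
$$\limsup_k\langle h(p_*)-p_*,x_{n_k+1}-p_*\rangle\le0.$$
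Lemma 2.5, applied to the second inequality for large $n$, gives $a_n\to0$. □

For Algorithm 1, the admissibility condition cannot be weakened at all.

**Theorem 3.2** *Let $\rho\in(0,2)$ and $\zeta,\sigma>0$, and suppose that $(\rho,\sigma)$ is not admissible. There is an SSEP in $\mathbb R^2\times\mathbb R$ satisfying* (D), *with $\zeta/(Ld^2)=\sigma$, on which Algorithm 1 with $\rho_n\equiv\rho$ and $\zeta_n\equiv\zeta$ has an orbit of least period two. If $\sigma<\sigma_*(\rho)$, the midpoint of this orbit can be chosen outside $S$.*

*Proof* Put
$$\Delta(s,t)=2(s^2+t^2-s)-\frac{\rho(s^2+t^2)t^2}{t^2+\sigma}.$$
For $s=\max\{1,t\}$, this equals $(s^2+t^2)\varphi(t)$. By Lemma 2.2 and continuity, there are $s>1$ and $t>0$ with $\Delta(s,t)\le0$, and the inequality can be made strict if $\sigma<\sigma_*(\rho)$. Set $\eta=-\Delta(s,t)/(2t)\ge0$ and $\xi=\eta+s(s-1)/t$. Then
$$2(\xi+t)=\frac{\rho(s^2+t^2)t}{t^2+\sigma}.\tag{3.2}$$

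Let $\Gamma$ be the triangle with vertices $(\eta,1)$, $(\xi,s)$ and $(-\xi,s)$. The projection of $(\pm(\xi+t),0)$ onto $\Gamma$ is $(\pm\xi,s)$. Indeed, the inner products of $(\pm t,-s)$ with the two edges leaving that vertex are $-2t\xi$ and $\pm t\eta-t\eta$, and both are nonpositive.

Take $N=2$, $H_1=\mathbb R^2$, $H_2=H=\mathbb R$, $Q_i=\{0\}$, $A_i=0$, $B_i=0$ and $b_i=0$. Let $C_1=\kappa\Gamma$ with $\kappa=\sqrt{\zeta/(4\sigma)}$, and let $C_2$ be its mirror image in the first axis. Then $L=2$ and
$$D(v,w)\ge(\kappa-v_2)_+^2+(\kappa+v_2)_+^2+2w^2\ge2\kappa^2.$$
The value $2\kappa^2$ is attained only at $(\kappa\eta,0,0)$. Thus $S=\{(\kappa\eta,0,0)\}$ and $\zeta/(Ld^2)=\sigma$.

At $x_\pm=(\pm\kappa(\xi+t),0,0)$ we have $D=2\kappa^2(s^2+t^2)$ and $g=(\pm2\kappa t,0,0)$. By (3.2), the algorithm interchanges $x_+$ and $x_-$. Their midpoint is $0$, which lies outside $S$ when $\eta>0$. □

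**Remark 3.1** The step size at a point of $S$ is $\rho d^2/\zeta$, so $\sigma\ge\rho/2$ says that this step is at most $2/L$. For $\rho<\rho_c$, this local condition already gives global convergence. For $\rho\ge\rho_c$ it does not exclude cycles.

The zero operators in Theorem 3.2 are not essential. Taking $A_iv=\varepsilon v_2$ and $B_iw=\varepsilon w$ preserves the orbit, $S$ and $d$, and changes $L$ to $2+4\varepsilon^2$.

We now turn to affine sets, where the algorithm remains useful below the threshold. Suppose that all $C_i$ and $Q_i$ are closed affine subspaces. Then $K$ is a translate of a closed subspace $V$. Put $M:=T^*P_{V^\perp}T=\nabla^2U$, so that $0\le M\le LI$.

Fix $x_0\notin S$, and let $p=P_Sx_0$ and $e_n=x_n-p$. We have $S=p+\ker M$ and
$$g_n=Me_n,\qquad D_n=d^2+\langle Me_n,e_n\rangle,\qquad e_0\perp\ker M.$$
Let $\mu$ be the spectral measure of $e_0$ with respect to $M$. Then $\mu(\{0\})=0$, and we put $\Lambda:=\max\operatorname{supp}\mu>0$.

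**Theorem 3.3** *Suppose that the sets $C_i,Q_i$ are affine, that $x_0\notin S$, and that $\rho_n\equiv\rho$ and $\zeta_n\equiv\zeta$ satisfy* (P). *Then Algorithm 1 is well defined and has the following properties.*

(i) *The midpoints $\bar x_n:=(x_n+x_{n+1})/2$ converge strongly to $p=P_Sx_0$, and $\sum_n(U(\bar x_n)-\min U)<\infty$.*

(ii) *With the convention $\rho d^2/0=\infty$,*
$$\gamma_n\to\min\Big\{\frac{\rho d^2}\zeta,\frac2\Lambda\Big\},\qquad \|x_n-p\|\to R:=\frac1\Lambda\sqrt{\frac{(\rho\Lambda d^2-2\zeta)_+}{2-\rho}}.$$

(iii) *Suppose that $R>0$, and let $e_\Lambda$ be the projection of $e_0$ onto $\ker(M-\Lambda I)$. If $e_\Lambda\ne0$, then $(-1)^n(x_n-p)\to Re_\Lambda/\|e_\Lambda\|$. If $e_\Lambda=0$, then $x_n$ converges to $p$ weakly but not strongly.*

*Proof* Put $G_n=\|g_n\|^2+\zeta$, $\bar e_n=\bar x_n-p$ and
$$W_n:=\frac{D_n}{\Psi(g_n)}=\frac{D_n}{G_n^{\rho/2}},$$
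with $\Psi$ as in Lemma 2.3.

**Claim 1** For all $n$, we have $G_n>0$ and
$$W_{n+1}=W_n\Big(1-\frac{\beta_n}{\Psi(g_{n+1})}\Big),\tag{3.3}$$
where $\beta_n:=\Psi(-g_{n+1})-\Psi(g_n)-\langle\nabla\Psi(g_n),-g_{n+1}-g_n\rangle\ge0$.

We have $G_0>0$ because $x_0\notin S$. Suppose that $G_n>0$. The step size rule says exactly that $\gamma_ng_n=W_n\nabla\Psi(g_n)$. Since $M$ is self-adjoint,
$$D_{n+1}-D_n=\langle M(e_{n+1}+e_n),e_{n+1}-e_n\rangle=W_n\langle\nabla\Psi(g_n),-g_{n+1}-g_n\rangle.$$
As $D_n=W_n\Psi(g_n)$ and $\Psi$ is even, it follows that
$$D_{n+1}=W_n\big(\Psi(g_{n+1})-\beta_n\big).$$
Convexity of $\Psi$ gives $\beta_n\ge0$. Hence $\Psi(g_{n+1})\ge d^2/W_n>0$, and (3.3) holds.

**Claim 2** We have $W_n\downarrow W_\infty>0$ and $0<\gamma_-\le\gamma_n\le\gamma_+<\infty$ for some constants $\gamma_\pm$. Moreover, $\{g_n\}$ is bounded and $\sum_n\|M\bar e_n\|^2<\infty$.

Lemma 2.1 gives $G_n\le\ell D_n$ with $\ell=\max\{L,\zeta/d^2\}$. Therefore
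$$W_0\ge W_n\ge\ell^{-\rho/2}D_n^{1-\rho/2}\ge\ell^{-\rho/2}d^{2-\rho}.$$
So $W_\infty>0$, and $D_n$ and $G_n$ are bounded above. They are also bounded away from zero, since $D_n\ge d^2$ and $G_n^{\rho/2}\ge d^2/W_0$. This gives the bounds on $\gamma_n$.

By Lemma 2.3, $\beta_n\ge c\|g_n+g_{n+1}\|^2=4c\|M\bar e_n\|^2$ for some $c>0$. By (3.3), $\beta_n$ is at most a constant multiple of $W_n-W_{n+1}$, so it is summable.

**Claim 3** Assertion (i) holds, and $\{e_n\}$ is bounded.

We have $e_n=q_n(M)e_0$, where $q_n(\lambda)=\prod_{j<n}(1-\gamma_j\lambda)$. On $J=(0,1/\gamma_+]$,
$$0\le q_{n+1}(\lambda)\le q_n(\lambda)\le(1-\gamma_-\lambda)^n.$$
Splitting the spectral integral at $1/\gamma_+$ and using dominated convergence, we get
$$\|\bar e_n\|^2\le\int_J(1-\gamma_-\lambda)^{2n}\,d\mu+\gamma_+^2\|M\bar e_n\|^2\to0.$$
Since $\sum_n\lambda(1-\gamma_-\lambda)^{2n}\le1/\gamma_-$ on $J$, the same splitting gives
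$$\sum_n\langle M\bar e_n,\bar e_n\rangle\le\frac{\|e_0\|^2}{\gamma_-}+\gamma_+\sum_n\|M\bar e_n\|^2<\infty.$$
This proves (i). Likewise, $\|e_n\|^2\le\|e_0\|^2+\gamma_+^2\|g_n\|^2$, which is bounded.

**Claim 4** The numbers $\lambda_n:=2/\gamma_n$ converge to some $\lambda_\infty\ge\lambda_\zeta:=2\zeta/(\rho d^2)$, and
$$\|e_n\|^2\to\frac{\rho\lambda_\infty d^2-2\zeta}{(2-\rho)\lambda_\infty^2}.\tag{3.4}$$

Since $\bar e_n=e_n-Me_n/\lambda_n$, Claim 3 gives
$$Me_n-\lambda_ne_n\to0.\tag{3.5}$$
Let $(\lambda,\omega)$ be a cluster point of the bounded sequence $(\lambda_n,\|e_n\|^2)$. Then $\lambda>0$. Along the corresponding subsequence, (3.5) yields $D_n\to d^2+\lambda\omega$ and $G_n\to\zeta+\lambda^2\omega$. Passing to the limit in $2G_n=\rho\lambda_nD_n$, we find
$$(2-\rho)\lambda^2\omega=\rho\lambda d^2-2\zeta.$$
In particular, $\lambda\ge\lambda_\zeta$ and $\lambda d^2>\zeta$. Eliminating $\omega$ gives
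$$W_\infty=\frac2{2-\rho}\Big(\frac{2-\rho}\rho\Big)^{\rho/2}\frac{(\lambda d^2-\zeta)^{1-\rho/2}}\lambda.$$
The logarithmic derivative of the right side with respect to $\lambda$ is
$$\frac{\zeta-\rho\lambda d^2/2}{\lambda(\lambda d^2-\zeta)},$$
which is negative for $\lambda>\lambda_\zeta$. So $W_\infty$ determines $\lambda$, and then $\omega$. The cluster point is therefore unique, which proves the claim.

**Claim 5** We have $\lambda_\infty=\max\{\lambda_\zeta,\Lambda\}$. Together with (3.4), this proves (ii).

First observe that
$$\Lambda>\lambda_\zeta\ \Longrightarrow\ \gamma_n\Lambda>1\quad\text{for all }n.\tag{3.6}$$
Indeed, in this case $\zeta<\Lambda d^2$. Hence $G_n\le\zeta+\Lambda(D_n-d^2)<\Lambda D_n$, and so $\gamma_n\Lambda>\rho\ge1$.

Suppose that $\lambda_\infty<\Lambda$. Then (3.6) applies, and $\lim\gamma_n\Lambda>2$. So there is $\lambda'\in(\lambda_\infty,\Lambda)$ with $\gamma_n\lambda'>1$ for all $n$. On $[\lambda',\Lambda]$ we have $|q_n(\lambda)|\ge|q_n(\lambda')|\to\infty$. Since $\mu([\lambda',\Lambda])>0$, this contradicts the boundedness of $\{e_n\}$. Hence $\lambda_\infty\ge\Lambda$.

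If $\lambda_\infty>\Lambda$, then (3.5) and the inequality $\|Me_n-\lambda_ne_n\|\ge(\lambda_n-\Lambda)\|e_n\|$ give $e_n\to0$. By (3.4), $\lambda_\infty=\lambda_\zeta$. The claim follows.

**Claim 6** Assertion (iii) holds.

Here $\lambda_\infty=\Lambda>\lambda_\zeta$, and $(M-\Lambda I)e_n\to0$ by (3.5). So all weak cluster points of $\{e_n\}$ lie in $\ker(M-\Lambda I)$. The projection of $e_n$ onto this kernel is $q_n(\Lambda)e_\Lambda$. If $e_\Lambda=0$, it follows that $e_n\rightharpoonup0$, while $\|e_n\|\to R>0$.

Now let $e_\Lambda\ne0$. Then $q_n(\Lambda)$ is bounded, and it has the sign $(-1)^n$ by (3.6). For $\lambda\in[\Lambda/2,\Lambda)$, the ratio $|1-\gamma_n\lambda|/|1-\gamma_n\Lambda|$ is at most $1$ as soon as $\gamma_n\Lambda\ge4/3$, and its limit is $2\lambda/\Lambda-1<1$. So $q_n\to0$ pointwise and boundedly on $[\Lambda/2,\Lambda)$. In addition,
$$\int_{[0,\Lambda/2)}q_n^2\,d\mu\le4\Lambda^{-2}\|(M-\Lambda I)e_n\|^2\to0.$$
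Consequently, $e_n-q_n(\Lambda)e_\Lambda\to0$. Since $\|e_n\|\to R$, the assertion follows. □

Condition (P) entered through the convexity of $\Psi$. It is also necessary for the conclusion.

**Theorem 3.4** *Let $\rho\in(0,2)$ and $\zeta\ge0$ violate* (P). *There is an SSEP with affine sets, satisfying* (D), *on which Algorithm 1 with these constant parameters has a periodic orbit whose midpoints all lie outside $S$. In fact, this holds for every such system in which $M$ has an eigenvalue $\lambda>0$, provided that $\zeta=0$ or*
$$\zeta<\frac{\rho(1-\rho)}{4-3\rho}\,\lambda d^2.\tag{3.7}$$

*Proof* Let $u$ be a unit eigenvector for $\lambda$ and let $p\in S$. Put $k=1-\rho\ge0$ and $c=\rho\lambda d^2$. On the line $x=p+(y/\lambda)u$, which meets $S$ only at $y=0$, the algorithm is the map
$$y\mapsto y^+=y\,\frac{ky^2+\zeta-c}{y^2+\zeta}.$$

Let $\zeta>0$, so that $k>0$. The equation $y^+=-\zeta/(ky)$ is equivalent to
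$$k^2y^4-(kc-(1+k)\zeta)y^2+\zeta^2=0.$$
Under (3.7), it has two distinct positive roots $y_1,y_2$, and $y_1y_2=\zeta/k$. Thus $y_1\mapsto-y_2\mapsto y_1$, and the midpoint of this orbit is nonzero.

Let $\zeta=0$, so that $y^+=ky-c/y$. If $k=0$, take the two-cycle through any $y\ne0$ with $y^2\ne c$. If $k>0$, take
$$(y_1,y_2)=\sqrt{2c/k}\,(\cos\alpha,\sin\alpha),\qquad \tan2\alpha=k,\quad 0<\alpha<\pi/8.$$
Then $y_1y_2=ky_1^2-c=c-ky_2^2$. Hence $y_1\mapsto y_2\mapsto-y_1\mapsto-y_2\mapsto y_1$, and all the midpoints are nonzero.

Finally, take $N=1$, $C_1=H_1=Q_1=H_2=\mathbb R$, $H=\mathbb R^2$, $A_1v=(v,0)$, $B_1w=(w,0)$ and $b_1=(0,d)$. Then $D=(v-w)^2+d^2$ and $\lambda=2$. When $\zeta>0$, condition (3.7) holds for large $d$. □

**Remark 3.2** Theorem 3.2 shows that Theorem 3.3(i) does not extend to polyhedral sets. For affine sets and a fixed $\rho<1$, we have not determined the smallest safeguard that makes the midpoints converge. We also make no claim about Algorithm 2 below the threshold, or about the relaxed algorithms of [8, Section 5].

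## 4 Corollaries

In this section the sets are affine, and the parameters are constant and satisfy (P).

**Corollary 4.1** *Suppose that $M\ne0$ and $\zeta<\rho\|M\|d^2/2$. Then $\gamma_n\to2/\|M\|$ for all $x_0$ in a dense $G_\delta$ subset of $\mathbb H$. In finite dimensions this holds for all $x_0$ outside a proper affine subspace.*

*Proof* Fix $p_0\in S$. For $j\ge2$, let $E_j\ne0$ be the spectral projection of $M$ for the interval $((1-1/j)\|M\|,\|M\|]$. Then $\Lambda=\|M\|$ if and only if $E_j(x_0-p_0)\ne0$ for all $j$. Each of these conditions excludes a proper closed affine subspace. In finite dimensions the $E_j$ decrease and are eventually constant. Apply Baire's theorem and Theorem 3.3(ii). □

For example, if $N=1$, $C_1=H_1$ and $Q_1=H_2$, then this limit is $2/\|A_1A_1^*+B_1B_1^*\|$.

**Corollary 4.2** *If $\dim\mathbb H<\infty$, $x_0\notin S$ and $\rho\Lambda d^2\ne2\zeta$, then $\bar x_n\to P_Sx_0$ at an R-linear rate.*

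*Proof* We work in $\operatorname{span}\{M^je_0:j\ge0\}$, where $M$ has simple eigenvalues in $(0,\Lambda]$. If $\rho\Lambda d^2<2\zeta$, then $0<\lim\gamma_n<2/\Lambda$. The operators $I-\gamma_nM$ are then eventually uniform contractions on this space.

Otherwise, $u_n=(-1)^ne_n$ satisfies $u_{n+1}=F(u_n)$, where
$$F(u)=\rho\,\frac{d^2+\langle Mu,u\rangle}{\zeta+\|Mu\|^2}\,Mu-u.$$
By Theorem 3.3(iii), $u_n$ tends to the fixed point $u_*=Re_\Lambda/\|e_\Lambda\|$. The derivative $F'(u_*)$ is diagonal in the eigenbasis of $M$. Its entries are $2\lambda/\Lambda-1$ for the eigenvalues $\lambda<\Lambda$, together with
$$1-2(2-\rho)\frac{\Lambda^2R^2}{\Lambda^2R^2+\zeta}.$$
By (P), all these entries lie in $(-1,1)$. So $u_n\to u_*$ linearly, and it remains to note that $\|\bar x_n-p\|=\|u_n-u_{n+1}\|/2$. □

## 5 Examples

**Example 5.1** In [8, Example 6.2], all the spaces are $L^2[0,1]$, $N=3$, $A_i=2I/(i^2+1)$, $B_i=I$ and $b_i=0$. The sets $C_i$ are balls centred at $0$, and
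$$Q_i=\Big\{w:\langle e^t+i,w\rangle=\frac{i+2}{i^2+1}\Big\}.$$
The first two equations read $w=v$ and $w=2v/5$, so they force $w=0\notin Q_1$. The system therefore has no solution, and the theorems of [8] do not apply to it.

Since $U$ is coercive, (D) holds. Moreover, $L\le3+\sum_i(1+\|A_i\|^2)=7.2$. From $\|e^t+i\|\ge1+i$ we get $d^2\le D(0)<0.65$. For the value $\rho=1/2$ used in [8], the threshold $\rho Ld^2/2$ is thus below $1.2$.

All three safeguards $10$, $20$ and $30$ exceed this bound. By Theorem 3.1, the viscosity iteration used there, with $h(x)=x/4$, converges strongly to the least-squares solution of minimum norm.

**Example 5.2** Take $N=1$, $C_1=H_1=Q_1=H_2=\mathbb R$, $H=\mathbb R^3$, $A_1v=(v,0,0)$, $B_1w=(0,w/\sqrt2,0)$ and $b_1=(0,0,1)$. Then $M=\operatorname{diag}(1,1/2)$, $d=1$ and $S=\{0\}$.

For $\rho=1$, $\zeta=1/4$ and $x_0=(1,1)$, Theorem 3.3 gives $\gamma_n\to2$, $\|x_n\|\to1/\sqrt2$ and $\bar x_n\to0$. The first steps, rounded to four decimals, are as follows.

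| $n$ | $\gamma_n$ | $W_n$ | $\lVert x_n\rVert$ | $\lVert\bar x_n\rVert$ |
|---|---|---|---|---|
| 0 | 1.6667 | 2.0412 | 1.4142 | 0.6067 |
| 1 | 2.0792 | 1.7413 | 0.6872 | 0.0843 |
| 2 | 1.9770 | 1.7322 | 0.7195 | 0.0089 |
| 3 | 2.0079 | 1.7321 | 0.7029 | 0.0028 |

**Example 5.3** Take $N=1$, $C_1=H_1=L^2[0,1]$, $Q_1=H_2=\mathbb R$, $H=L^2[0,1]\times\mathbb R$, $A_1v=(\sqrt t\,v,0)$, $B_1=0$ and $b_1=(0,1)$. Then $d=1$, and $M(v,w)=(tv,0)$ has no positive eigenvalue.

For $\rho=1$, $\zeta=1/4$ and $x_0=(1,0)$, we have $\Lambda=1$ and $P_Sx_0=0$. Theorem 3.3 shows that $x_n\rightharpoonup0$ and $\|x_n\|\to1/\sqrt2$, whereas $\bar x_n\to0$ in norm. So Algorithm 1 can converge weakly but not strongly even for a linear problem, and averaging two consecutive iterates restores strong convergence.
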